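# On Evenly Convex Functions of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

Given an ordinal $\alpha\ge1$, a subset of a Hausdorff locally convex space is called $\alpha$-evenly convex when each outside point can be strictly separated from it, in the lexicographic sense, by a sequence of length $\alpha$ of continuous linear functionals. The case $\alpha=1$ is Fenchel's even convexity. Rodríguez and Vicente-Pérez proved that a proper function on $\mathbb R^n$ has an evenly convex epigraph exactly when it is convex and lower semicontinuous on the evenly convex hull of its domain. We extend this theorem to every $\alpha$, using a topology refined by the supporting flats of the domain. We also obtain a criterion that tests semicontinuity at far fewer points: a proper function is evenly convex if and only if all its continuous linear perturbations are evenly quasiconvex and it is lower semicontinuous at the exposed points of its domain. For a convex function on $\mathbb R^n$, any $n+1$ affinely independent perturbations suffice. Finally, we characterize the spaces in which the extended theorem can be written with tangent cones, and we determine the orders $\alpha$ that occur on separable Banach spaces.

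*Keywords:* Evenly convex function, evenly quasiconvex function, lexicographic separation, lower semicontinuity, exposed point

*2020 Mathematics Subject Classification:* 26B25, 52A07, 52A41, 46B26

## Introduction

Separation properties of an epigraph can often be read off from the continuity of the function. The classical instance is that an epigraph is an intersection of closed halfspaces precisely when the function is convex and lower semicontinuous (lsc). Intersections of open halfspaces are the evenly convex sets of Fenchel [6]. For them, Rodríguez and Vicente-Pérez [16, Theorem 2.9] proved that a proper function $f$ on $\mathbb R^n$ has an evenly convex epigraph if and only if it is convex and lsc on $\operatorname{eco}(\operatorname{dom}f)$, the evenly convex hull of its domain. In locally convex spaces the same criterion follows from the representation theorems of Martínez-Legaz and Vicente-Pérez [13]. Later developments include duality [19], set-valued functions [4] and the monograph [5].

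We improve this theorem in two ways. The first concerns the class of functions. Even convexity is the lowest level of a scale, studied for subsets of $\mathbb R^n$ in [14], in which outside points are separated by several lexicographically ordered functionals. We give a semicontinuity criterion for every level, finite or transfinite, in every Hausdorff locally convex space. On $\mathbb R^n$ the levels $1,\dots,n+1$ exhaust the proper convex functions, so the criterion gives the exact number of functionals that each of them requires.

The second concerns the points to be tested. The set $\operatorname{eco}(\operatorname{dom}f)$ contains the whole domain and possibly points outside it. We prove that $\operatorname{dom}f$ suffices when the sublevel sets are evenly convex, and that the exposed points of $\operatorname{dom}f$ suffice when enough linear perturbations of $f$ have evenly convex sublevel sets. Both hypotheses on sublevel sets are necessary for even convexity, so we obtain characterizations. To our knowledge they are new even for evenly convex functions on $\mathbb R^n$. The closest earlier results we know are those of Crouzeix [2] and of Khanh and Lassonde [10], which derive ordinary convexity from quasiconvexity of linear perturbations.

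Section 1 fixes the notation and the facts on lexicographic separation that we need. Section 2 proves the main result, Theorem 2.5, and shows that its conditions are sharp for $\alpha=1$. Section 3 expresses the criterion through tangent cones and characterizes the spaces where this is possible. Section 4 determines which levels occur in $\mathbb R^n$ and in separable Banach spaces.

## 1. Preliminaries: Lexicographic separation

Throughout, $X\ne\{0\}$ is a real Hausdorff locally convex space with dual $X^*$, and $\alpha\ge1$ is an ordinal. For $A\subset X$ we write $\operatorname{cl}A$ for its closure, $\delta_A$ for its indicator function ($0$ on $A$ and $+\infty$ elsewhere), and $\operatorname{cone}A:=\{0\}\cup\{ta\mid t>0,\ a\in A\}$.

A function $f:X\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}f:=\{x\mid f(x)<+\infty\}$ is non-empty. Its epigraph is $\operatorname{epi}f$, its lsc hull is $\bar f$, and $L(f,r):=\{x\mid f(x)\le r\}$ for $r\in\mathbb R$.

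Let $\beta$ be an ordinal and $u=(u_\gamma)_{\gamma<\beta}\in\mathbb R^\beta$. We write $u\succ0$ if $u\neq0$ and its first non-zero entry is positive, and $u\succeq0$ if $u\succ0$ or $u=0$. This defines a total order with two properties that we use constantly:

- If $u,v\succeq0$ and $a,b>0$, then $au+bv\succeq0$, with equality only if $u=v=0$.
- If $u\succeq0$, then every initial segment of $u$ is $\succeq0$.

A *system of length* $\beta$ is a family $\Phi=(\varphi_\gamma)_{\gamma<\beta}$ in $X^*$, regarded as a linear map $X\to\mathbb R^\beta$. Its initial segment of length $\gamma$ is $\Phi|_\gamma$. Zero functionals are allowed, so a system can always be lengthened by appending zeros. Ordered families of functionals are a known tool for describing faces in infinite dimensions; see [7] and its references.

We say that $\Phi$ *separates $x$ from* $C\subset X$ if $\Phi(y-x)\succ0$ for all $y\in C$. Let $\operatorname{eco}_\alpha C$ be the set of points that no system of length $\alpha$ separates from $C$. It contains the convex hull of $C$ and increases with $C$. The set $C$ is *$\alpha$-evenly convex* if $\operatorname{eco}_\alpha C=C$.

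If $\Phi$ separates $x$ from $C$, it also separates from $C$ every $z$ with $\Phi(z-x)\preceq0$, and hence it separates $x$ from $\operatorname{eco}_\alpha C$. So $\operatorname{eco}_\alpha C$ is the smallest $\alpha$-evenly convex set containing $C$, and $\operatorname{eco}_1C=\operatorname{eco}C$. The lexicographic separation theorem now reads as follows.

**Proposition 1.1 (see [12]).** *Every convex subset of $\mathbb R^m$ is $m$-evenly convex.*

A point $x\in C$ is *$\alpha$-exposed* if some system of length $\alpha$ separates $x$ from $C\setminus\{x\}$. For $\alpha=1$ these are the usual exposed points.

A system $\Phi$ of length $\beta$ *supports $C$ at* $x\in X$ if $\Phi(y-x)\succeq0$ for all $y\in C$. We then call $V=x+\ker\Phi$ a *supporting flat of $C$ of length* $\beta$. The flat $V$ need not meet $C$, and $\Phi$ supports $C$ at every point of $V$. The only supporting flat of length $0$ is $X$.

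**Proposition 1.2.** *If $V$ and $V'$ are supporting flats of $C$ through $x$ of lengths less than $\alpha$, then there is another such flat $V''$ with $V''\cap C=V\cap V'\cap C$.*

**Proof.** Lengthen the shorter of the two systems, so that $V$ and $V'$ are given by $\Phi$ and $\Phi'$ of the same length $\beta<\alpha$. Then $\Phi+\Phi'$ supports $C$ at $x$. For $y\in C$, it vanishes at $y-x$ exactly when both $\Phi$ and $\Phi'$ do. □

Given a proper function $f$, let $\tau_\alpha(f)$ be the topology generated by the open subsets of $X$ and the supporting flats of $\operatorname{dom}f$ of length less than $\alpha$. It depends only on $\operatorname{dom}f$, and $\tau_1(f)$ is the original topology. We say that $f$ is *$\alpha$-lsc at* $x$ if it is lsc at $x$ for $\tau_\alpha(f)$. Equivalently, $\bar f_\alpha(x)=f(x)$, where $\bar f_\alpha\le f$ is the lsc hull of $f$ for this topology.

The infimum of $f$ over a set depends only on the trace of that set on $\operatorname{dom}f$. Hence Proposition 1.2 gives

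$$\bar f_\alpha(x)=\sup_V\ \overline{f+\delta_V}\,(x),\tag{1}$$

where $V$ runs over the supporting flats of $\operatorname{dom}f$ through $x$ of length less than $\alpha$. In particular, for each such $V$ and each $r\in\mathbb R$,

$$\bar f_\alpha(x)<r\quad\Longrightarrow\quad x\in\operatorname{cl}\big(V\cap L(f,r)\big).\tag{2}$$

## 2. Evenly convex functions of arbitrary order

We call a proper function *$\alpha$-evenly convex* if its epigraph is $\alpha$-evenly convex in $X\times\mathbb R$. The least such $\alpha$, when there is one, is the *order* of the function. We call the function *$\alpha$-evenly quasiconvex* if all its sublevel sets are $\alpha$-evenly convex. The prefix is omitted when $\alpha=1$. The following example explains why the topology has to change with $\alpha$.

**Example 2.1.** On $\mathbb R$, let $f(x)=0$ for $x>0$, $f(0)=1$, and $f(x)=+\infty$ for $x<0$. Let $(x,t)\notin\operatorname{epi}f$. It is separated from $\operatorname{epi}f$ by the first coordinate if $x<0$, by the second if $x>0$, and by the first followed by the second if $x=0$. So $f$ is $2$-evenly convex, although it is not lsc at $0\in\operatorname{dom}f$. It is $2$-lsc there, because $\{0\}$ is a supporting flat of length $1$.

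The next observation extends [16, Proposition 2.3].

**Proposition 2.2.** *Every proper $\alpha$-evenly convex function $f$ is $\alpha$-evenly quasiconvex.*

**Proof.** If $x\notin L(f,r)$, some system $\Psi$ of length $\alpha$ separates $(x,r)$ from $\operatorname{epi}f$. Then $\Psi(\cdot,0)$ separates $x$ from $L(f,r)$. □

For a converse we have to pass from sublevel sets back to the domain. This is the purpose of the two lemmas below.

**Lemma 2.3.** *Let $f$ be proper and convex, let $D=\operatorname{dom}f$, and suppose that $\bar f_\alpha(x)<r\in\mathbb R$. Let $\Phi$ be a system of length $\alpha$, and let $w=(1-s)x+sy$ with $y\in D$ and $0<s<1$.*

(*i*) *If $\Phi$ supports $L(f,r)$ at $x$, then it supports $D$ at $x$.*

(*ii*) *If $\Phi$ supports $D$ at $w$, then $\Phi(x-w)=\Phi(y-w)=0$.*

(*iii*) $\bar f_\alpha(w)\le(1-s)r+sf(y)$.

**Proof.** (*i*) Suppose not. Among the points $z\in D$ with $\Phi(z-x)\prec0$, choose one for which the index $\beta$ of the first non-zero entry is least. Then $\Phi|_\beta$ supports $D$ at $x$, the flat $V=x+\ker\Phi|_\beta$ contains $z$, and $\varphi_\beta(z-x)<0$.

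Choose $r'$ with $\bar f_\alpha(x)<r'<r$, and $\lambda\in\,]0,1[$ with $(1-\lambda)r'+\lambda f(z)\le r$. For $v\in V\cap L(f,r')$, the point $(1-\lambda)v+\lambda z$ lies in $V\cap L(f,r)$. Therefore

$$(1-\lambda)\varphi_\beta(v-x)+\lambda\varphi_\beta(z-x)\ge0.$$

By (2) we may let $v$ tend to $x$. This gives $\varphi_\beta(z-x)\ge0$, a contradiction.

(*ii*) Suppose that $\Phi(x-w)\prec0$, with first non-zero entry at $\beta$. The supporting flat $V=w+\ker\Phi|_\beta$ contains $x$, and $\varphi_\beta(\cdot-w)\ge0$ on $V\cap D$. By (2), $x\in\operatorname{cl}(V\cap D)$, so $\varphi_\beta(x-w)\ge0$, a contradiction. Thus $\Phi(x-w)$ and $\Phi(y-w)$ are both $\succeq0$. Since $(1-s)\Phi(x-w)+s\Phi(y-w)=0$, both vanish.

(*iii*) Let $V$ be a supporting flat of $D$ through $w$ of length less than $\alpha$. Lengthening its system and applying (*ii*), we get $x,y\in V$. By (2), $x\in\operatorname{cl}(V\cap L(f,r))$. Convexity then gives

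$$w\in\operatorname{cl}\big(V\cap L(f,(1-s)r+sf(y))\big),$$

and the claim follows from (1). □

**Lemma 2.4.** *Let $f$ be proper, convex and $\alpha$-evenly quasiconvex, with domain $D$. Suppose that $f$ is not $\alpha$-lsc at $x\in X$.*

(*i*) *If $x\in\,]y,y'[$ for two distinct points $y,y'\in D$, then $f(y)=f(y')$.*

(*ii*) *If $f$ is $\alpha$-lsc at every non-extreme point of $D$, then some system of length $\alpha$ separates $x$ from $D\setminus\{x\}$.*

**Proof.** For each $r$ with $\bar f_\alpha(x)<r<f(x)$, choose a system $\Phi_r$ of length $\alpha$ separating $x$ from $L(f,r)$. By Lemma 2.3(*i*), it supports $D$ at $x$.

(*i*) The vectors $\Phi_r(y-x)$ and $\Phi_r(y'-x)$ are $\succeq0$, and a combination of them with positive coefficients is zero. So both vanish, and hence $y,y'\notin L(f,r)$. Letting $r\uparrow f(x)$, we get $f(y)\ge f(x)$ and $f(y')\ge f(x)$. Convexity forces equality in both.

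(*ii*) Fix $\bar f_\alpha(x)<r'<r<f(x)$. Let $y\in D\setminus\{x\}$ and put $w_s=(1-s)x+sy$ for $0<s<1$. By Lemma 2.3(*iii*),

$$\bar f_\alpha(w_s)\le(1-s)r'+sf(y).\tag{3}$$

We claim that $w_s\in D$; this is an analogue of Fenchel's segment property [6, 3.5]. Otherwise, take $R>\max\{r',f(y)\}$ and a system $\Psi$ of length $\alpha$ separating $w_s$ from $L(f,R)$. By (3) and Lemma 2.3(*i*), applied at $w_s$, the system $\Psi$ supports $D$ at $w_s$. Lemma 2.3(*ii*) then gives $\Psi(y-w_s)=0$, which is impossible because $y\in L(f,R)$.

Thus $]x,y[\,\subset D$, so every $w_s$ is a non-extreme point of $D$ and $f(w_s)=\bar f_\alpha(w_s)$. By (3), $w_s\in L(f,r)$ for small $s$, whence

$$s\,\Phi_r(y-x)=\Phi_r(w_s-x)\succ0.$$

As $r$ does not depend on $y$, the system $\Phi_r$ separates $x$ from $D\setminus\{x\}$. □

We call $\Lambda\subset X^*$ *affinely total* if for each $e\in X\setminus\{0\}$ there are $\ell,\ell'\in\Lambda$ with $\ell(e)\ne\ell'(e)$. In $\mathbb R^n$ this means that $\Lambda$ contains $n+1$ affinely independent elements.

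**Theorem 2.5.** *Let $f$ be a proper function on a Hausdorff locally convex space $X$, let $\alpha\ge1$ be an ordinal, and let $\Lambda\subset X^*$ be affinely total. The following statements are equivalent:*

(*i*) *$f$ is $\alpha$-evenly convex;*

(*ii*) *$f$ is convex, and it is $\alpha$-lsc at every point of $\operatorname{eco}_\alpha(\operatorname{dom}f)$;*

(*iii*) *$f$ is convex and $\alpha$-evenly quasiconvex, and it is $\alpha$-lsc at every point of $\operatorname{dom}f$;*

(*iv*) *$f$ is convex, $f-\ell$ is $\alpha$-evenly quasiconvex for every $\ell\in\Lambda$, and $f$ is $\alpha$-lsc at every $\alpha$-exposed point of $\operatorname{dom}f$;*

(*v*) *$f-\ell$ is $\alpha$-evenly quasiconvex for every $\ell\in X^*$, and $f$ is $\alpha$-lsc at every $\alpha$-exposed point of $\operatorname{dom}f$.*

For $\alpha=1$ and $X=\mathbb R^n$, the equivalence of (*i*) and (*ii*) is [16, Theorem 2.9]. Our proof of (*i*)⇒(*ii*) applies the argument given there to the first functional of a system that involves the last coordinate.

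**Proof.** Put $D=\operatorname{dom}f$.

(*i*)⇒(*ii*). The epigraph is convex, so $f$ is convex. Suppose that $f$ is not $\alpha$-lsc at $x$, and choose $\bar f_\alpha(x)<r<t<f(x)$. There are $\Phi=(\varphi_\beta)_{\beta<\alpha}$ and real numbers $c_\beta$ such that

$$\big(\varphi_\beta(y-x)+c_\beta(s-t)\big)_{\beta<\alpha}\succ0\qquad\text{for all }(y,s)\in\operatorname{epi}f.\tag{4}$$

Assume that some $c_\beta$ is non-zero, and take the least such $\beta$. By (4), $\Phi|_\beta$ supports $D$ at $x$. With $V=x+\ker\Phi|_\beta$, (4) also gives

$$\varphi_\beta(y-x)+c_\beta(s-t)\ge0\qquad\text{for all }y\in V\cap L(f,r),\ s\ge r.$$

By (2) we may let $y$ tend to $x$, so $c_\beta(s-t)\ge0$ for all $s\ge r$. The choices $s=r$ and $s=t+1$ yield $c_\beta=0$, a contradiction. Hence every $c_\beta$ is zero, and (4) says that $x\notin\operatorname{eco}_\alpha D$.

(*ii*)⇒(*i*). Let $t<f(x)$. If a system $\Phi$ of length $\alpha$ separates $x$ from $D$, then $(y,s)\mapsto\Phi(y)$ separates $(x,t)$ from $\operatorname{epi}f$.

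Otherwise $\bar f_\alpha(x)=f(x)>t$. By (1), there is a system $\Phi$ of length $\beta<\alpha$ supporting $D$ at $x$ whose flat $V$ satisfies $\overline{f+\delta_V}(x)>t$. So $(x,t)$ lies outside the closure of the convex set $E=\operatorname{epi}f\cap(V\times\mathbb R)$. By the Hahn–Banach theorem, some $\psi\in(X\times\mathbb R)^*$ is positive on $E-(x,t)$; if $E=\emptyset$, take $\psi=0$.

For $(y,s)\in\operatorname{epi}f$, either $\Phi(y-x)\succ0$, or $\Phi(y-x)=0$ and $(y,s)\in E$. Therefore the system $(y,s)\mapsto(\Phi(y),\psi(y,s))$ separates $(x,t)$ from $\operatorname{epi}f$. Its length is $\beta+1\le\alpha$.

(*ii*)⇒(*iii*) and (*v*). Statement (*ii*) is unchanged when $f$ is replaced by $f-\ell$ with $\ell\in X^*$. So each $f-\ell$ is $\alpha$-evenly convex, and Proposition 2.2 applies. The semicontinuity assertions hold because $D\subset\operatorname{eco}_\alpha D$.

(*v*)⇒(*iv*). Only convexity has to be shown, and we use Crouzeix's argument [2]. Given distinct $y,y'\in D$, choose $\ell\in X^*$ with $\ell(y-y')=f(y)-f(y')$. Then $f-\ell$ takes the same value $r$ at $y$ and $y'$. Since $L(f-\ell,r)$ is convex, $f\le\ell+r$ on $[y,y']$. This is the convexity inequality on that segment.

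(*iii*)⇒(*ii*). If $f$ is not $\alpha$-lsc at $x$, then $x\notin D$, and Lemma 2.4(*ii*) shows that $x\notin\operatorname{eco}_\alpha D$.

(*iv*)⇒(*ii*). Suppose that $f$ is not $\alpha$-lsc at a point of $]y,y'[$, where $y,y'\in D$ are distinct. Lemma 2.4(*i*), applied to each $f-\ell$, gives

$$\ell(y-y')=f(y)-f(y')\qquad\text{for all }\ell\in\Lambda.$$

This contradicts affine totality. So $f$ is $\alpha$-lsc at all non-extreme points of $D$.

Now let $x$ be any point at which $f$ is not $\alpha$-lsc. By Lemma 2.4(*ii*), applied to $f-\ell$ for one $\ell\in\Lambda$, a system of length $\alpha$ separates $x$ from $D\setminus\{x\}$. If $x$ belonged to $D$, it would be $\alpha$-exposed, contrary to (*iv*). Hence $x\notin D$, and so $x\notin\operatorname{eco}_\alpha D$. □

In the setting of [16], we obtain the following criterion.

**Corollary 2.6.** *Let $u_0,\dots,u_n\in\mathbb R^n$ be affinely independent. A proper convex function $f$ on $\mathbb R^n$ is evenly convex if and only if the $n+1$ functions $f-\langle u_i,\cdot\rangle$ are evenly quasiconvex and $f$ is lsc at the exposed points of $\operatorname{dom}f$.*

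The next two examples show that, for $\alpha=1$, neither the set of test points nor the set of perturbations can be reduced.

**Example 2.7.** Let $f$ be any proper evenly convex function whose domain $D$ has more than one point, and let $\varphi\in X^*$ separate an exposed point $x$ of $D$ from $D\setminus\{x\}$. Put $g(x)=f(x)+1$ and $g=f$ elsewhere. Then $g$ is convex, because $x$ is an extreme point. Each set $L(g-\ell,r)$ is either $L(f-\ell,r)$ or its intersection with $\{y\mid\varphi(y-x)>0\}$, so it is evenly convex. Since $g\ge f$, with equality off $x$, the function $g$ is lsc at every point of $\operatorname{eco}D$ other than $x$. However, for $y\in D\setminus\{x\}$,

$$\limsup_{s\downarrow0}g((1-s)x+sy)\le f(x)<g(x),$$

so $g$ is not evenly convex. Thus no exposed point can be omitted from (*iv*) or (*v*).

**Example 2.8.** Let $\dim X\ge2$, and let $\Lambda\neq\emptyset$ fail to be affinely total, so that all its elements agree at some $e\ne0$. Choose $\ell_0\in\Lambda$, a vector $u\notin\mathbb Re$, and $\varphi\in X^*$ with $\varphi(e)=0$ and $\varphi(u)=1$. Let $P=\{se+tu\mid s\in\mathbb R,\ t\ge0\}$ and

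$$f(x)=\begin{cases}\ell_0(x)+1&\text{if }x\in\mathbb Re,\\ \ell_0(x)&\text{if }x\in P\setminus\mathbb Re,\\ +\infty&\text{otherwise.}\end{cases}$$

This function is convex, and its domain has no exposed points. For $\ell\in\Lambda$, consider the closed convex set $Q=P\cap L(\ell_0-\ell,r)$. Then $L(f-\ell,r)$ equals $Q$ if $r\ge1$, and $Q\cap\{\varphi>0\}$ if $r<1$. So (*iv*) holds. But $f$ is not lsc at $0\in\operatorname{dom}f$, and hence it is not evenly convex. In particular, for $n\ge2$, no set of $n$ vectors can replace $u_0,\dots,u_n$ in Corollary 2.6.

The theorem also extends the sum rule [16, Proposition 3.3] to every order.

**Corollary 2.9.** *If $f$ and $g$ are proper $\alpha$-evenly convex functions whose domains meet, then $f+g$ is $\alpha$-evenly convex.*

**Proof.** A supporting flat of a set is a supporting flat of each of its subsets. So $\tau_\alpha(f+g)$ is finer than $\tau_\alpha(f)$ and $\tau_\alpha(g)$. Moreover, $\operatorname{eco}_\alpha(\operatorname{dom}(f+g))$ is contained in $\operatorname{eco}_\alpha(\operatorname{dom}f)\cap\operatorname{eco}_\alpha(\operatorname{dom}g)$. At its points, $f$ and $g$ are therefore lsc for $\tau_\alpha(f+g)$, and so is their sum. Now apply Theorem 2.5. □

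## 3. The criterion in terms of tangent cones

Both $\operatorname{eco}_\alpha$ and formula (1) involve all supporting flats through a point. We now replace them by one explicit chain of sets. For a convex set $C\subset X$ and $x\in X$, put $C_0(x)=C$,

$$K_\beta=\operatorname{cl}\operatorname{cone}\big(C_\beta(x)-x\big),\qquad C_{\beta+1}(x)=\{y\in C_\beta(x)\mid x-y\in K_\beta\},$$

and take intersections at limit ordinals. All these sets are convex. When $x\in\operatorname{cl}C_\beta(x)$, the cone $K_\beta$ is the tangent cone to $C_\beta(x)$ at $x$.

This construction is a form of facial reduction [1]; see [17] for the relation between facial reduction and lexicographic maps. Its first step is the one Daniilidis and Martínez-Legaz [3] used to characterize evenly convex sets in separable Banach spaces.

We say that $X$ has *property* (S) if every closed convex cone $K\subset X$ admits a functional $\varphi\in X^*$ that is non-negative on $K$ and positive on $K\setminus(-K)$.

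**Lemma 3.1.** *Let $C\subset X$ be convex, $x\in X$, and $\beta$ an ordinal.*

(*i*) *Every supporting flat of $C$ through $x$ of length $\beta$ contains $C_\beta(x)$.*

(*ii*) *If $X$ has property* (S), *then some such flat $V$ satisfies $V\cap C=C_\beta(x)$.*

**Proof.** (*i*) Let $\Phi$ of length $\beta$ support $C$ at $x$. We show by induction that $C_\gamma(x)\subset x+\ker\Phi|_\gamma$ for $\gamma\le\beta$. The zero and limit cases are immediate. If the inclusion holds for $\gamma<\beta$, then $\varphi_\gamma\ge0$ on $C_\gamma(x)-x$, and hence on $K_\gamma$. For $y\in C_{\gamma+1}(x)$ we have $\pm(y-x)\in K_\gamma$, so $\varphi_\gamma(y-x)=0$.

(*ii*) For each $\gamma<\beta$, let $\varphi_\gamma$ be given by (S) for $K_\gamma$. Then $\varphi_\gamma(\cdot-x)$ is zero on $C_{\gamma+1}(x)$ and positive on $C_\gamma(x)\setminus C_{\gamma+1}(x)$. Every $y\in C\setminus C_\beta(x)$ lies in exactly one of these differences, so $\Phi(y-x)\succ0$. For $y\in C_\beta(x)$ we have $\Phi(y-x)=0$. □

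**Theorem 3.2.** *The following statements about $X$ are equivalent:*

(*i*) *$X$ has property* (S);

(*ii*) *for every $\alpha\ge1$, a proper convex function $f$ on $X$ with domain $D$ is $\alpha$-evenly convex if and only if*

$$f(x)=\sup_{\beta<\alpha}\ \overline{f+\delta_{D_\beta(x)}}\,(x)\qquad\text{whenever }D_\alpha(x)\ne\emptyset;\tag{5}$$

(*iii*) *the equivalence in* (*ii*) *holds for $\alpha=1$ and all indicator functions of non-empty convex sets.*

**Proof.** (*i*)⇒(*ii*). A point $x$ lies outside $\operatorname{eco}_\alpha D$ exactly when some supporting flat through $x$ of length $\alpha$ misses $D$. By Lemma 3.1, this means that $D_\alpha(x)=\emptyset$. By the same lemma and (1), the supremum in (5) is $\bar f_\alpha(x)$. So (5) is the semicontinuity condition of Theorem 2.5(*ii*).

(*ii*)⇒(*iii*) is clear.

(*iii*)⇒(*i*). Let $K$ be a closed convex cone. If it is a subspace, take $\varphi=0$. Otherwise $D=K\setminus(-K)$ is non-empty, is stable under positive multiples, and satisfies $K+D\subset D$. So $D$ is convex and dense in $K$.

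We claim that $D_1(x)=\emptyset$ for $x\notin D$. If $x\notin K$, some $\psi\in X^*$ is positive on $D-x$. It is then non-negative on $\operatorname{cl}\operatorname{cone}(D-x)$ and negative at $x-y$ for each $y\in D$, which gives the claim. If $x\in K\cap(-K)$, then $\operatorname{cl}\operatorname{cone}(D-x)\subset K$. A point $y\in D_1(x)$ would satisfy $-y=(x-y)-x\in K$, contrary to $y\in D$.

Since $\delta_D$ is lsc at the points of $D$, it satisfies (5) for $\alpha=1$. By (*iii*) and Proposition 2.2, $D$ is evenly convex. A functional separating $0$ from $D$ is positive on $D$ and, by density, non-negative on $K$. □

Part (*i*) of the next result is classical for separable spaces [11]. The Lindelöf argument is familiar from the Kreps–Yan theorem; see [8].

**Proposition 3.3.** (*i*) *A normed space whose weak topology is hereditarily Lindelöf has property* (S). *This covers every separable normed space.*

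(*ii*) *A space with an uncountable biorthogonal system does not have property* (S).

**Proof.** (*i*) We may assume that the cone $K$ is not a subspace. For $y\in K\setminus(-K)$, separating $-y$ from $K$ gives a norm-one functional $\varphi_y$ that is non-negative on $K$ and positive at $y$. Countably many of the weakly open sets $\{\varphi_y>0\}$ cover $K\setminus(-K)$, say those given by $y_1,y_2,\dots$. Take $\varphi=\sum_k2^{-k}\varphi_{y_k}$.

(*ii*) Let $(e_i,\varphi_i)_{i\in I\cup\{0\}}$ be biorthogonal, with $I$ uncountable and $0\notin I$. Put

$$K=\{x\in X\mid\varphi_0(x)+\varphi_i(x)\ge0\text{ for all }i\in I\}.$$

Then $e_i\in K\setminus(-K)$ for $i\in I$, and $e_0-\sum_{i\in J}e_i\in K$ for every finite $J\subset I$. If $\varphi\ge0$ on $K$, then $\varphi(e_i)\ge0$ for all $i\in I$ and $\sum_{i\in J}\varphi(e_i)\le\varphi(e_0)$ for all such $J$. So $\varphi(e_i)>0$ for only countably many $i$. □

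Todorcevic [18] proved under Martin's Maximum that every nonseparable Banach space has an uncountable biorthogonal system. Under the Continuum Hypothesis, Kunen constructed a nonseparable Banach space whose weak topology is hereditarily Lindelöf; see [15]. Combining these results with Theorem 3.2 and Proposition 3.3 gives the following.

**Corollary 3.4.** *Statement* (*ii*) *of Theorem 3.2 holds in every separable normed space. Under Martin's Maximum it holds in no nonseparable Banach space. Under the Continuum Hypothesis it holds in some nonseparable Banach space.*

**Example 3.5.** Let $D=\{y\in\mathbb R^2\mid y_2\ge(\max\{y_1,0\})^2\}$, and let $f$ agree with $\delta_D$ except that $f(0)=1$. The origin is an extreme point of $D$, so $f$ is convex. Here $D_1(0)=\,]-\infty,0]\times\{0\}$ and $D_2(0)=\{0\}$. For $\alpha=2$ and $x=0$, the supremum in (5) is $0$, so $f$ is not $2$-evenly convex. By Proposition 1.1, its order is $3$.

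## 4. The possible orders

By Proposition 1.1, every proper convex function on $\mathbb R^n$ has order at most $n+1$. In infinite dimensions an order need not exist: if $D$ is a dense proper subspace, then $D_\beta(x)=D$ for all $x$ and $\beta$, so $\delta_D$ has none. We show that, on a separable Banach space, a Borel function that has an order has a countable one.

The proof uses the standard rank method of descriptive set theory. A relation $\lhd$ is *well-founded* if there is no sequence with $\sigma_{k+1}\lhd\sigma_k$ for all $k$. Its rank function is then $\rho(\sigma)=\sup\{\rho(\sigma')+1\mid\sigma'\lhd\sigma\}$. The boundedness theorem [9, Theorem 31.1] states that the ranks of an analytic well-founded relation on a standard Borel space are bounded by a countable ordinal.

**Theorem 4.1.** *Let $f$ be a proper function on a separable Banach space $X$, and suppose that it is $\alpha$-evenly convex for some ordinal $\alpha$. Then its order is at most $\omega_1$. If $f$ is Borel, its order is countable.*

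**Proof.** Let $Z=X\times\mathbb R$ and $C=\operatorname{epi}f$. The space $Z$ has property (S). By Lemma 3.1, $C$ is $\theta$-evenly convex exactly when $C_\theta(z)=\emptyset$ for all $z\notin C$. In particular, this holds for $\theta=\alpha$.

Fix $z\notin C$. The associated closed cones $K_\gamma$ decrease and $Z$ is second countable, so $K_\gamma=K_{\gamma+1}$ for some countable $\gamma$. Then $C_{\gamma+2}(z)=C_{\gamma+1}(z)$, and the chain is constant from $\gamma+1$ on. As it is eventually empty, $C_{\omega_1}(z)=\emptyset$. This proves the first assertion.

Now let $f$ be Borel, so that $C$ is Borel. Write each positive integer as $k=2^{i(k)-1}(2j(k)-1)$. Then $i(k)\le k$, and $(i(k),j(k))$ runs over all pairs of positive integers. Let $T$ be the set of tuples $(z,y_1,\dots,y_m)$, with $m\ge1$, $z\notin C$ and $y_1,\dots,y_m\in C$, such that for each $1\le k<m$ there is a rational $q\ge0$ with

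$$\big\|z-y_{i(k)}-q\,(y_{k+1}-z)\big\|<1/j(k).\tag{6}$$

This is a Borel subset of the Polish space $\bigsqcup_{m\ge1}Z^{m+1}$. For $\sigma,\sigma'\in T$, write $\sigma'\lhd\sigma$ if $\sigma'$ is obtained by appending one entry to $\sigma$. This relation is Borel.

It is also well-founded. An infinite descending sequence would give $z\notin C$ and $y_1,y_2,\ldots\in C$ satisfying (6) for all $k$. Then every $z-y_i$ would belong to $\operatorname{cl}\operatorname{cone}\{y_k-z\mid k\ge1\}$. By induction on $\beta$, all the $y_k$ would lie in every $C_\beta(z)$, contrary to $C_\alpha(z)=\emptyset$. So there is a countable $\theta\ge1$ with $\rho(\sigma)<\theta$ for all $\sigma\in T$.

We claim that

$$\sigma=(z,y_1,\dots,y_m)\in T\ \text{ and }\ y_1,\dots,y_m\in C_\beta(z)\quad\Longrightarrow\quad\rho(\sigma)\ge\beta.\tag{7}$$

Argue by induction on $\beta$, and let $\gamma<\beta$. Since $y_{i(m)}\in C_{\gamma+1}(z)$, there are $y_{m+1}\in C_\gamma(z)$ and a rational $q\ge0$ satisfying (6) for $k=m$. The tuple $\sigma'=(z,y_1,\dots,y_{m+1})$ belongs to $T$, and all its $y$-entries lie in $C_\gamma(z)$. Hence $\rho(\sigma)>\rho(\sigma')\ge\gamma$, which proves (7).

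If $z\notin C$ and $y\in C_\theta(z)$, then $(z,y)\in T$ has rank at least $\theta$ by (7), which is impossible. So $C$ is $\theta$-evenly convex. □

Finally, all the orders allowed by these bounds occur.

**Proposition 4.2.** (*i*) *Each of $1,\dots,n+1$ is the order of a proper convex function on $\mathbb R^n$.*

(*ii*) *On an infinite-dimensional separable Banach space, each countable ordinal $\alpha\ge1$ is the order of a proper convex Borel function, and $\omega_1$ is the order of a proper convex function.*

**Proof.** By Theorem 2.5(*iii*), the indicator of a non-empty set is $\alpha$-evenly convex exactly when the set is.

Let $\alpha\le n$ in case (*i*), and let $\alpha$ be countable in case (*ii*). Choose a biorthogonal system $(e_\gamma,\varphi_\gamma)_{\gamma<\alpha}$ and put $\Phi=(\varphi_\gamma)_{\gamma<\alpha}$. The set $H=\{y\mid\Phi(y)\succ0\}$ is Borel, and $\Phi$ separates every outside point from it.

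Let $A_\beta=H\cap\ker\Phi|_\beta$. We show by induction that $A_\beta\subset H_\beta(0)$ for $\beta\le\alpha$. Only the successor step needs an argument. If $y\in A_{\beta+1}$, then $y$ and $\varepsilon e_\beta-y$ belong to $A_\beta\subset H_\beta(0)$ for every $\varepsilon>0$. So $-y\in\operatorname{cl}H_\beta(0)$, and $y\in H_{\beta+1}(0)$.

By Lemma 3.1(*i*), every supporting flat of $H$ through $0$ of length $\beta<\alpha$ therefore contains the points $te_\beta\in H$, $t>0$. So no system of length less than $\alpha$ separates $0$ from $H$, and $\delta_H$ has order $\alpha$.

To finish (*i*), take $\alpha=n$ and let $f$ agree with $\delta_H$ except that $f(0)=1$. This function is convex. The preceding paragraph and (1) give $\bar f_n(0)=0$. By Theorem 2.5 and Proposition 1.1, $f$ has order $n+1$.

To finish (*ii*), identify $X$ with $\mathbb R^2\times Y$, where $Y$ is a closed subspace of codimension two. For $1\le\xi<\omega_1$, let $G^\xi\subset Y$ be the set $H$ constructed for $\alpha=\xi$, and choose distinct points $b_\xi$ on the boundary of the open unit disc $B\subset\mathbb R^2$. By strict convexity of the disc, the set

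$$C=(B\times Y)\cup\bigcup_{1\le\xi<\omega_1}\big(\{b_\xi\}\times G^\xi\big)$$

is convex. Let $(b,y)\notin C$. If $b$ is none of the $b_\xi$, the functional $(b',y')\mapsto-\langle b,b'\rangle$ separates $(b,y)$ from $C$. If $b=b_\xi$, the same functional followed by the system defining $G^\xi$ does so. Thus $C$ is $\omega_1$-evenly convex.

On the other hand, a system separating $(b_\xi,0)$ from $C$ restricts to one separating $0$ from $G^\xi$, so its length is at least $\xi$. Hence $\delta_C$ has order $\omega_1$. □
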